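# Sharp Accuracy Conditions for an Inexact Inner Approximation Method over the Weakly Efficient Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inner approximation method of Yamada, Tanino and Inuiguchi minimizes a convex cost over the weakly efficient set of linear criteria on a compact convex set. The cost is assumed to have a unique unconstrained minimizer, interior to that set. Each cut is obtained from a convex subproblem. We ask which relative accuracies $\omega_k$ in this subproblem force the lower bounds to converge to the optimal value, for all initial polytopes and all choices left open by the method. Let $r\geqslant2$ be the rank of the criteria. For every problem whose cost has a locally Lipschitz gradient, the necessary and sufficient condition is $\sum\omega_k^{(r+1)/2}=\infty$. For every polyhedral problem it is $\sum\omega_k^{r/2}=\infty$ if $r\geqslant3$, and $\sum\omega_k/\log(2/\omega_k)=\infty$ if $r=2$ and $\omega_k$ is nonincreasing. For an arbitrary convex cost, the critical summability exponent of the accuracies in nonconvergent runs is $\max\{r/2,\kappa\}$, where $\kappa$ is an exponent of polytopal approximation of the level sets.

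**Key words:** Weakly Efficient Set, Global Optimization, Inner Approximation Method, Inexact Cuts

## 1. Introduction

Our starting point is the problem

$$(MOP)\quad \text{maximize } \langle c^i,x\rangle,\ i=1,\dots,K,\quad\text{subject to } x\in X\subset R^n .$$

Its weakly efficient set $X_e$ consists of the points of $X$ that cannot be strictly improved in all criteria at once. We wish to solve

$$(OES)\quad \text{minimize } f(x)\quad\text{subject to } x\in X_e ,$$

whose optimal value is denoted by $f^*$. The standing assumptions are:

- (A1) $X=\{x:p(x)\leqslant0\}$ is compact, $p:R^n\to R$ is convex, and $p(0)<0$.
- (A2) Some $x$ satisfies $\langle c^i,x\rangle<0$ for all $i$.
- (A3) The span $L$ of $c^1,\dots,c^K$ has dimension $r\geqslant2$.
- (B) $f:R^n\to R$ is convex, $f(0)=0$, and $f(x)>0$ for $x\ne0$.

Yamada et al. (2000) solve $(OES)$ by enlarging a polytope inside $X$ one point at a time. The new point, which acts as a cut in the dual space, minimizes an auxiliary convex function. They prove convergence under exact minimization, and suggest in their conclusion that any point with a negative value would serve as well. Without a further condition this fails, because the cuts may become shallow too quickly. This paper determines how quickly they may do so.

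Classical convergence conditions (Eaves and Zangwill (1971), Horst and Tuy (1996)) essentially prevent cuts from becoming shallow at iterates that stay away from the feasible set. Hausdorff schemes remove a fixed fraction of the current error (Lotov et al. (2004)), and rates of order $k^{-2/(r-1)}$ are known for related algorithms in vector optimization (Ararat et al. (2024), Alshahrani (2026)). Oustry and Cerulli (2025) treat a fixed relative error with a strongly convex master problem. Here the master problem is nonconvex and the relative accuracy may tend to zero. The usual packing of iterates (see Lan (2022)) allows $O(d^{-r})$ cuts of depth $d$; we find the exponent that replaces $r$ for each individual problem. The form of our question follows the theory of weakness sequences for greedy algorithms (Temlyakov (2002)).

Section 2 describes the inexact algorithm. Section 3 gives a condition that is sufficient for every problem and necessary for smooth costs. Section 4 treats polyhedral problems. Section 5 computes the critical exponent in general.

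We use the following notation. Let $C=\{x:\langle c^i,x\rangle\leqslant0\ \forall i\}$. Its polar $C^\circ=\operatorname{cone}\{c^1,\dots,c^K\}$ is pointed and spans $L$. By separation, $X_e$ is the set of maximizers over $X$ of the nonzero elements of $C^\circ$. We write $\sigma(u|A)=\max_{x\in A}\langle u,x\rangle$ and $A_t=\{x\in X:f(x)\leqslant t\}$. By convexity,

$$\lambda A_t\subset A_{\lambda t}\qquad(0\leqslant\lambda\leqslant1).\tag{1}$$

Logarithms are to base 2. The symbol $\lesssim$ denotes an inequality up to a constant factor, which may depend on the problem and the initial polytope.

## 2. An Inexact Inner Approximation Algorithm

For a finite set $V_k\subset X$, let $S_k=\operatorname{co}V_k$ and

$$Q_k=(S_k+C)^\circ=\{u\in C^\circ:\langle u,z\rangle\leqslant1\ \ \forall z\in V_k\}.$$

**ALGORITHM**

*Initialization.* Choose a finite set $V_1\subset X$ with $0\in\operatorname{int}S_1$, and let $k=1$.

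*Step 1.* Among the nonzero vertices $v$ of the polytope $Q_k$, choose one, $v^k$, for which

$$(SP(v))\quad\text{minimize } f(x)\quad\text{subject to } x\in X,\ \langle v,x\rangle\geqslant1$$

has the least value. Let $x(k)$ solve $(SP(v^k))$, and put $t_k=f(x(k))$.

*Step 2.* Define

$$\alpha_k=\min_{x\in R^n}\phi(x;v^k),\qquad\phi(x;v)=\max\{p(x),1-\langle v,x\rangle\}.\tag{2}$$

If $\alpha_k=0$, stop. Otherwise choose any $z^k$ with $\phi(z^k;v^k)<0$, put $V_{k+1}=V_k\cup\{z^k\}$, increase $k$ by one and return to Step 1.

The *accuracy*, *depth* and *gap* at iteration $k$ are, respectively,

$$\theta_k=\phi(z^k;v^k)/\alpha_k\in(0,1],\qquad d_k=\langle v^k,z^k\rangle-1,\qquad\delta_k=\sigma(v^k|X)-1.$$

The original method has $\theta_k=1$. A run *stalls* if it is infinite and $\lim t_k<f^*$. A sequence $\{\omega_k\}\subset(0,1]$ is *safe* for a given problem if no stalling run satisfies $\theta_k\geqslant\omega_k$ for all large $k$.

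The level sets of $f$ are compact and shrink to $\{0\}$. Fix $b_0\in(0,1]$ so small that $Y:=2\{x:f(x)\leqslant b_0\}\subset\operatorname{int}X$. Then $b_0<f^*$.

**LEMMA 2.1.** *Every run has the following properties.*

(i) *$0<t_k\leqslant t_{k+1}\leqslant f^*$ and $t_k\leqslant\max_{V_k}f$.*

(ii) *$A_{t_k}\subset S_k+C$ and $\langle v^k,x(k)\rangle=1$. Conversely, if $t\leqslant b_0$ and $A_t\subset S_k+C$, then $t_k\geqslant t$.*

(iii) *$0\leqslant\delta_k\lesssim-\alpha_k\leqslant\bar p$, where $\bar p=-\min p$.*

(iv) *If $\alpha_k=0$, then $x(k)$ solves $(OES)$. If $\liminf\delta_k=0$, then $t_k\to f^*$ and some accumulation point of $\{x(k)\}$ solves $(OES)$.*

*Proof.* A nonzero vertex $v$ of $Q_k$ satisfies $\langle v,z\rangle=1$ for some $z\in V_k$. Hence $(SP(v))$ is feasible and $0<t_k\leqslant\max_{V_k}f$.

If $u\in Q_k$, $x\in X$ and $\langle u,x\rangle\geqslant1$, then the same inequality holds at a vertex of $Q_k$, so $t_k\leqslant f(x)$. Applied to $x(k+1)$ and to the points of $X_e$, this proves (i). If $x\in A_{t_k}$ had $\langle u,x\rangle>1$, it would give $t_k\leqslant f(x/\langle u,x\rangle)<t_k$. This proves the first part of (ii). For the converse, $t_k<t$ would place $x(k)$ in $\operatorname{int}A_t$, although $\langle v^k,x(k)\rangle=1\geqslant\sigma(v^k|A_t)$.

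Let $\hat x$ maximize $v^k$ over $X$, and put $\rho=-p(0)$. At the point $(1+\rho)\hat x/(1+\rho+\delta_k)$ we have $\phi\leqslant-\rho\delta_k/(1+\rho+\delta_k)$. Since $\delta_k$ is bounded, (iii) follows.

If $\delta_k=0$, then $x(k)\in X_e$. If $\delta_k\to0$ along a subsequence on which $(v^k,x(k))\to(\bar v,\bar x)$, then $\langle\bar v,\bar x\rangle=1=\sigma(\bar v|X)$, so $\bar x\in X_e$. With (i) and (iii), this proves (iv). □

By (iii),

$$d_k\geqslant-\theta_k\alpha_k\gtrsim\theta_k\delta_k.\tag{3}$$

In a stalling run $\inf\delta_k>0$, so $\theta_k=O(d_k)$. In the other direction,

$$\theta_k\geqslant\min\{d_k,-\max\nolimits_Yp\}/\bar p\qquad\text{if }z^k\in Y.\tag{4}$$

**REMARK 2.1.** Let $\psi(\omega)$ be a positive power of $\omega$, or $\omega/\log(2/\omega)$, and suppose that $\sum\psi(\omega_k)<\infty$. Put $\varepsilon_k=\min\{\bar p\omega_k,\varepsilon_0\}$. By taking $\varepsilon_0$ small, we can make $\sup\varepsilon_k$ and $\sum\psi(\varepsilon_k)$ as small as we wish. By (4), a stalling run with $z^k\in Y$ and $d_k\geqslant\varepsilon_k$ for all $k$ shows that $\{\omega_k\}$ is not safe.

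## 3. A Convergence Criterion for Smooth Costs

### 3.1. LOCAL COORDINATES

Let $m=r-1$. For $P=(\xi,\zeta)$ and $G=(g,\beta)$ in $R^m\times R$, put

$$s(P,G)=\langle\xi,g\rangle-\zeta-\beta .$$

This function is symmetric and affine in each argument.

Since $Q_1$ is bounded, the indices of a run split into boundedly many *classes*, in each of which $|\langle v^k-e,x\rangle|\leqslant1/4$ for all $x\in X$, where $e$ is one of the $v^k$. Within a class, identify $L\cap e^\perp$ with $R^m$, and let $\pi$ be the orthogonal projection onto it. Write $v^k=\xi_k-\zeta_ke$ and $P_k=(\xi_k,\zeta_k)$.

On $\{z\in X:\langle e,z\rangle\geqslant1/4\}$, define the bounded Lipschitz map $G(z)=(\pi z,1)/\langle e,z\rangle$. Its domain includes every $z\in X$ with $\langle v^k,z\rangle\geqslant1/2$ for some $k$ in the class, and

$$s(P_k,G(z))=(\langle v^k,z\rangle-1)/\langle e,z\rangle.\tag{5}$$

Thus $G_k=G(z^k)$ and $s_k=s(P_k,G_k)$ satisfy

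$$d_k\lesssim s_k\lesssim d_k,\qquad s(P_j,G_k)\leqslant0\quad(j>k).\tag{6}$$

For $w\in R^m$, let $U_P(w)=\zeta+\frac12|w-\xi|^2$ and $W_G(w)=\langle w,g\rangle-\beta-\frac12|g|^2$. Expansion gives

$$W_G(w)-U_P(w)=s(P,G)-\tfrac12|w-\xi-g|^2.\tag{7}$$

Our use of (7) is a parabolic version of Dudley's (1974) device of recording a boundary point together with its normal.

**LEMMA 3.1.** *Let $P_k,G_k,G_k'$ be any sequences with $s_k=s(P_k,G_k)>0$, $s(P_k,G_k')\geqslant0$ and $|\xi_k|,|g_k|,|g_k'|\leqslant M$. Let $\delta\leqslant M$. Suppose that each $G\in\{G_k,G_k'\}$ satisfies $s(P_j,G)\leqslant0$ for $j>k$, and $s(P_j,G)\leqslant\delta$ for all $j$. Then, with a constant depending only on $r$ and $M$,*

$$\sum_ks_k^{r/2}\big(s_k^{1/2}+|g_k-g_k'|\big)\lesssim\delta .$$

*Proof.* Let $R_k$ be the set of $(w,y)\in R^m\times R$ such that $U_{P_k}(w)<y<W_G(w)$ for some $G\in[G_k,G_k']$. For $j>k$, (7) gives $W_G\leqslant U_{P_j}$, so these sets are disjoint.

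Let $\Psi$ be the supremum of $W_G$ over all the segments. By (7), $\Psi\leqslant U_{P_k}+\delta$. Hence every $R_k$ lies in

$$\{(w,y):|w|\leqslant2M+\sqrt{2M},\ \Psi(w)-\delta<y<\Psi(w)\},$$

which has volume $O(\delta)$.

On the half of $[G_k,G_k']$ next to $G_k$ we have $s(P_k,G)\geqslant s_k/2$. If $|w-\xi_k-g|^2\leqslant s_k/2$ for such a $G$, the section of $R_k$ over $w$ has length at least $s_k/4$. These $w$ fill a set of measure $\gtrsim s_k^{(m-1)/2}(s_k^{1/2}+|g_k-g_k'|)$. Summing the volumes proves the lemma. □

### 3.2. A SUFFICIENT CONDITION

**THEOREM 3.1.** *For every problem and every run,*

$$\min_{i\leqslant k}\delta_i\lesssim\Big(\sum_{i\leqslant k}\theta_i^{(r+1)/2}\Big)^{-2/(r-1)}.$$

*In particular, if $\sum\theta_k^{(r+1)/2}=\infty$, then $t_k\to f^*$ and some accumulation point of $\{x(k)\}$ solves $(OES)$.*

*Proof.* Consider the indices of one class with $\delta/2<\delta_i\leqslant\delta$. By (5), $s(P_j,G_i)\leqslant4\delta$ for any two of them. Lemma 3.1 with $G_i'=G_i$, together with (3) and (6), bounds the sum of $\theta_i^{(r+1)/2}$ over these indices by $O(\delta^{-(r-1)/2})$. Sum over the classes and over the powers of two $\delta\geqslant\min_{i\leqslant k}\delta_i$. The last assertion follows from Lemma 2.1(iv). □

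### 3.3. NECESSITY OF THE CONDITION

**THEOREM 3.2.** *Assume that $f$ has a locally Lipschitz gradient on $R^n\setminus\{0\}$. Then $\{\omega_k\}$ is safe if and only if $\sum\omega_k^{(r+1)/2}=\infty$.*

*Proof.* Sufficiency follows from Theorem 3.1. Suppose that the series converges, and take $\varepsilon_k$ from Remark 2.1. Choose $V_1$ with $A_{b_0/3}\subset S_1\subset A_{b_0/2}$, so that $t_1\geqslant b_0/3$. As long as $t_k<b_0$, take $z^k=(1+\varepsilon_k)x(k)\in Y$. Then $d_k=\varepsilon_k$.

Near the compact set $\{b_0/3\leqslant f\leqslant b_0\}$, the gradient is Lipschitz and bounded away from zero. Hence there is a fixed $\rho>0$ such that $A_{t_k}$ contains the ball of radius $\rho$ centered at $x(k)-\rho\nu^k$, where $\nu^k$ is the normalized gradient at $x(k)$. By Lemma 2.1(ii), every $u\in Q_k\setminus Q_{k+1}$ satisfies

$$(1+\varepsilon_k)^{-1}<\langle u,x(k)\rangle\leqslant1-\rho(|u|-\langle u,\nu^k\rangle).$$

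Thus $|u|$ is bounded away from zero, and $u/|u|$ is within $O(\varepsilon_k^{1/2})$ of $\nu^k$. On each ray, these $u$ lie in an interval of length $O(\varepsilon_k)$. The volume of $Q_k\setminus Q_{k+1}$ in $L$ is therefore $O(\varepsilon_k^{(r+1)/2})$.

The set $\Omega=\{u\in C^\circ:\sigma(u|A_{b_0/2})\leqslant1<\sigma(u|A_{b_0})\}$ lies in $Q_1$ and has positive volume in $L$. If $\sum\varepsilon_k^{(r+1)/2}$ is small, then $Q_{k+1}$ still meets $\Omega$, and $t_{k+1}<b_0$ by Lemma 2.1(ii). By induction the run stalls. □

## 4. Convergence Criteria for Polyhedral Problems

**THEOREM 4.1.** *Assume that $X$ is a polytope and that $f$ is a maximum of finitely many affine functions.*

(i) *If $r\geqslant3$, then $\{\omega_k\}$ is safe if and only if $\sum\omega_k^{r/2}=\infty$.*

(ii) *If $r=2$, then a nonincreasing $\{\omega_k\}$ is safe if and only if $\sum\omega_k/\log(2/\omega_k)=\infty$.*

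*Proof.* We first prove sufficiency. Consider a stalling run. If $q$ is a vertex of $A_t$, then $(q,t)$ is a vertex of the polyhedron $\{(x,t):x\in X,\ f(x)\leqslant t\}$ or lies on a nonhorizontal edge. Hence $q$ is the value at $t$ of one of finitely many affine maps.

Choose a vertex $q_k$ of $A_{t_k}$ with $\langle v^k,q_k\rangle=1$, and refine the classes so that each uses a single affine map. Within a class, $G_k'=G(q_k)$ satisfies

$$s(P_k,G_k')=0,\qquad s(P_j,G_k')\leqslant0\ \ (j>k),\qquad|G_j'-G_k'|\lesssim|t_j-t_k| .$$

For a power of two $\rho$, let $I_\rho$ be the set of $k$ with $\rho/2<\max\{s_k,|g_k-g_k'|\}\leqslant\rho$. Only $\rho\lesssim1$ occur. Since $\beta_k-\beta_k'=\langle\xi_k,g_k-g_k'\rangle-s_k$, we have $|G_k-G_k'|\lesssim\rho$ on $I_\rho$.

Restrict further to those $k$ for which $t_k$ lies in a given interval of length $\rho$. All their $G_k,G_k'$ are then within $O(\rho)$ of one point $(g_0,\beta_0)$, so all values $s(P_j,G_k)$ and $s(P_j,G_k')$ are $O(\rho)$. The substitution

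$$(\xi,\zeta)\mapsto\big(\xi,(\zeta-\langle\xi,g_0\rangle)/\rho\big),\qquad(g,\beta)\mapsto(g-g_0,\beta)/\rho$$

divides $s$ by $\rho$, and Lemma 3.1 gives $\sum(s_k/\rho)^{r/2}\lesssim1$. Consequently, if $t_k$ varies by at most $T$ on an index set $B$, then

$$\sum_{k\in B\cap I_\rho}s_k^{r/2}\lesssim\rho^{r/2}+T\rho^{r/2-1}.\tag{8}$$

For $r\geqslant3$, summation over $\rho$ gives $\sum\theta_k^{r/2}<\infty$, as required.

Let $r=2$, and suppose that $\theta_k\geqslant\omega_k$ after finitely many indices are discarded. The sets $B_i=\{k:2^i\leqslant\log(2/\omega_k)<2^{i+1}\}$ are consecutive intervals, so the variations $T_i$ of $t_k$ on them have a finite sum. Since $\omega_k=O(s_k)$, only $O(2^i)$ sets $I_\rho$ meet $B_i$. By (8), $\sum_{k\in B_i}\omega_k=O(1+2^iT_i)$. Dividing by $2^i$ and summing gives $\sum\omega_k/\log(2/\omega_k)<\infty$.

Next we prove necessity. Suppose that the relevant series converges, and take $\varepsilon_k$ from Remark 2.1. We may assume $b_0$ so small that $A_t=tA$ for $t\leqslant b_0$, where $A$ is a polytope with $0\in\operatorname{int}A$. By Lemma 2.1(ii), if $t\leqslant b_0$, $A_t\subset S_k+C$ and $q\in A$, then any vertex of the face

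$$F_k=\{u\in Q_k:\langle u,tq\rangle=1\}$$

may be chosen as $v^k$, with $t_k=t$.

*The case $r\geqslant3$.* Let $t=b_0$, and let $V_1$ be the vertex set of $A_t$. Choose a vertex $q$ of $A$ for which $F_1$ has dimension $r-1$, and fix $e\in F_1$. While $F_k$ has positive $(r-1)$-volume, let $v^k$ be a vertex of $F_k$ farthest from $e$. With $y=(v^k-e)/|v^k-e|$ and a small fixed $\nu>0$, put

$$z^k=(1+\varepsilon_k-\nu\langle v^k,y\rangle)\,tq+\nu y\in Y.$$

For $u\in F_k$ we have $\langle u,z^k\rangle=1+\varepsilon_k+\nu\langle u-v^k,y\rangle$. Thus $d_k=\varepsilon_k$, and $F_k\setminus F_{k+1}$ lies in a cap of height $\varepsilon_k/\nu$ of an $(r-1)$-dimensional ball of bounded radius. Its volume is $O(\varepsilon_k^{r/2})$. If $\sum\varepsilon_k^{r/2}$ is small, the volume of $F_k$ stays positive and the run stalls.

*The case $r=2$.* Let $e,\bar e$ generate $C^\circ$, with $\sigma(e|A)=1$. Call a vertex $q'$ of $A$ *active* if $\langle e,q'\rangle=1$. Let $q$ maximize $\bar e$ among the active vertices, so that they all lie in $q+C$. Put

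$$e'=\nu(\bar e-\langle\bar e,q\rangle e),\qquad\ell_z(\xi)=\langle e+\xi e',z\rangle .$$

Then $\ell_q\equiv1$. Choose $\nu>0$ and $\lambda\in(0,1)$ so that, for $0\leqslant\xi\leqslant1$, we have $e+\xi e'\in C^\circ$ and $\ell_{q'}(\xi)\leqslant\lambda$ for all inactive $q'$. Let $V_1$ consist of the active vertices multiplied by $\lambda b_0$ and the others multiplied by $b_0$. Fix $y\in A_{b_0}$ with $\langle e,y\rangle=0$ and $\langle e',y\rangle=-\chi<0$.

The run proceeds in rounds. At the start of a round there is $t\in[\lambda b_0,b_0]$ such that $tq\in V_k$ and $\ell_z\leqslant t$ on $[0,1]$ for all $z\in V_k$. Initially $t=\lambda b_0$. In this situation $A_t\subset S_k+C$. The face $F_k$ consists of the points $(e+\xi e')/t$ with $\xi$ in an interval that begins at $0$ and contains $[0,1]$. Throughout the round we choose the left endpoint of the current face as $v^k$.

Let $\varepsilon$ be the value of $\varepsilon_k$ at the start of the round, and let $J=\lfloor\frac12\log(1/\varepsilon)\rfloor$. Add successively

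$$(t+2\varepsilon)q+2^{-j}y\quad(j=1,\dots,J),\qquad\text{and then}\quad(t+2\varepsilon)q .$$

The $j$th point moves the left endpoint to $2^{j+1}\varepsilon/\chi\leqslant2\sqrt\varepsilon/\chi<1$. Each of the $J+1$ points has $\ell_z\geqslant t+\varepsilon$ at the endpoint it cuts off, so $d_k\geqslant\varepsilon/t\geqslant\varepsilon_k$. If $t+2\varepsilon\leqslant b_0$, all these points lie in $Y$, and the next round starts at level $t+2\varepsilon$.

It remains to bound the sum of $\varepsilon$ over all rounds. The rounds after which $\varepsilon$ drops by more than half contribute at most $2\varepsilon_1$. In every other round all $\varepsilon_k\geqslant\varepsilon/2$, so $\varepsilon$ is at most a constant times the sum of $\varepsilon_k/\log(2/\varepsilon_k)$ over that round. The total rise can therefore be made less than $(1-\lambda)b_0$, and the run stalls. □

**EXAMPLE 4.1.** Let $r=2$. For a cost as in Theorem 3.2, $\omega_k=k^{-a}$ with $a\geqslant0$ is safe exactly when $a\leqslant2/3$. For a polyhedral problem $1/k$ is safe, but $1/(k\log 2k)$ is not, although its sum diverges.

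## 5. The Critical Exponent of an Arbitrary Problem

For $0<a<b<f^*$ and $0<\varepsilon<1$, let $N(a,b;\varepsilon)$ be the least size of a set $Z\subset X$ such that

$$(1-\varepsilon)A_t\subset\operatorname{co}(Z\cap A_t)+C\qquad\text{for all }t\in[a,b].\tag{9}$$

Define

$$\kappa=\sup_{0<b<f^*}\ \inf_{0<a<b}\ \limsup_{\varepsilon\to0}\frac{\log N(a,b;\varepsilon)}{\log(1/\varepsilon)}.$$

This number does not refer to the algorithm. It adapts the approximability of Schneider and Wieacker (1981) to a family of level sets.

**THEOREM 5.1.** *Let $\gamma^*=\max\{r/2,\kappa\}$.*

(i) *If $\gamma>\gamma^*$, then every run with $\sum\theta_k^\gamma=\infty$ satisfies $t_k\to f^*$.*

(ii) *If $0<\gamma<\gamma^*$, then some run with $\sum\theta_k^\gamma=\infty$ stalls.*

The difficulty in (i) is that the points $z^k$ may be far from an economical set $Z$. We show that such points cannot raise the exponent beyond $r/2$.

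### 5.1. CLUSTERS OF CUTS

Let $(P_k,G_k)$ be pairs indexed by a finite ordered set $J$. We call $J$ a *$\tau$-cluster* if $|s(P_j,G_k)|\leqslant\tau$ for all $j,k\in J$. In this subsection, constants depend only on $r$ and on the bound $M$ where one is given. We shall use the identity

$$s(P,G)-s(P',G)-s(P,G')+s(P',G')=\langle\xi-\xi',g-g'\rangle.\tag{10}$$

**LEMMA 5.1.** *For a $\tau$-cluster $J$, there are affine changes of the variables $P$ and $G$ that divide $s$ by $\tau$ and make $|P_k|,|G_k|\lesssim1$ for $k\in J$.*

*Proof.* Fix $o\in J$. By (10), the substitutions

$$P\mapsto(\xi-\xi_o,\ s(P_o,G_o)-s(P,G_o)),\qquad G\mapsto(g-g_o,\ -s(P_o,G))$$

preserve $s$. Afterwards $|\zeta_k|\leqslant2\tau$, $|\beta_k|\leqslant\tau$ and $|\langle\xi_j,g_k\rangle|\leqslant4\tau$ on $J$.

Adjoin to the $\xi_j$ a basis of $R^m$ short enough to keep the last inequality. Among all these vectors choose $m$ with the largest absolute determinant, and let $T$ map them to the standard basis. By Cramer's rule, the coordinates of $T\xi_j$ lie in $[-1,1]$. Those of $T^{-\top}g_k$ lie in $[-4\tau,4\tau]$. Now use the variables $(T\xi,\zeta/\tau)$ and $(T^{-\top}g,\beta)/\tau$. □

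**LEMMA 5.2.** *Suppose that $|P_k|,|G_k|\leqslant M$, and that $|s(P_j,G_k)|\leqslant\eta$ for $j\geqslant k$ in $J$. Then $J$ splits into $O(\log(2+1/\eta))$ sets that are $M_1\eta$-clusters, where $M_1=M_1(r,M)\geqslant1$.*

*Proof.* Since $s$ is bounded on these pairs, we may assume $\eta\leqslant1$. Write $s(P_j,G_k)=\langle a_j,b_k\rangle$, where $a_j=(\xi_j,\zeta_j,1)$ and $b_k=(g_k,-1,-\beta_k)$.

Let $\Delta_k$ be the largest absolute determinant of $r+1$ vectors chosen from the $a_j$ with $j\geqslant k$ and the standard basis vectors multiplied by $\eta$. Then $\eta^{r+1}\leqslant\Delta_k\lesssim1$. Split $J$ according to $\lfloor\log\Delta_k\rfloor$.

Let $j<k$ lie in the same part. In a basis attaining $\Delta_k$, the coefficients of $a_j$ have modulus at most $\Delta_j/\Delta_k\leqslant2$. Each vector of that basis has inner product $O(\eta)$ with $b_k$, and hence so does $a_j$. □

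The next lemma exploits a segment along which $s$ nearly vanishes. The saving is in the spirit of the study of boundary segments by Ewald et al. (1970).

**LEMMA 5.3.** *Let $|P_k|,|G_k|\leqslant M$ on $J$, let $\eta,\rho\in(0,1]$, and let $G_k'$ satisfy $|g_k'-g_k|=\rho$. Suppose that each $G\in\{G_k,G_k'\}$ satisfies $s(P_k,G)\geqslant-\eta$, and $s(P_j,G)\leqslant\eta$ for $j\geqslant k$. Then $J$ contains an $O(\eta)$-cluster $J'$ with*

$$|J'|\gtrsim\rho\,\eta^{r/2}|J|/\log(2/\eta).$$

*The same holds with $P$ and $G$ interchanged and the order reversed.*

*Proof.* Let $E_k$ be the half of $[g_k,g_k']$ next to $g_k$. The sets

$$\{(w,y):\operatorname{dist}(w-\xi_k,E_k)\leqslant\sqrt\eta,\ \ 0\leqslant y-U_{P_k}(w)\leqslant\eta\}$$

lie in a bounded box and have volume $\gtrsim\rho\eta^{r/2}$. Hence some point $(w,y)$ belongs to $\gtrsim\rho\eta^{r/2}|J|$ of them.

Let $k\leqslant j$ be two of the corresponding indices. Choose $G=\vartheta G_k+(1-\vartheta)G_k'$ with $1/2\leqslant\vartheta\leqslant1$ and $|w-\xi_k-g|^2\leqslant\eta$. By (7),

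$$s(P_j,G)\geqslant W_G(w)-U_{P_j}(w)\geqslant W_G(w)-U_{P_k}(w)-\eta\geqslant-5\eta/2 .$$

Since $s(P_j,G_k')\leqslant\eta$, we obtain $-6\eta\leqslant s(P_j,G_k)\leqslant\eta$. Apply Lemma 5.2 and take the largest part. The last assertion follows from the symmetry of $s$. □

### 5.2. COUNTING CUTS OF A GIVEN DEPTH

**LEMMA 5.4.** *Let $\gamma>r/2$ and $0<d\leqslant1/2$. Let $(P_k,G_k)$, $k\in I$, be a finite sequence with $|P_k|,|G_k|\leqslant M$, $s(P_k,G_k)=d$, and $s(P_j,G_k)\leqslant0$ for $j>k$. Suppose that for every $\eta\in(0,1]$ there are $H_k^\eta\in R^m\times R$, taking at most $B\eta^{-\gamma}$ distinct values, such that*

$$s(P_k,H_k^\eta)\geqslant-\eta,\qquad s(P_j,H_k^\eta)\leqslant0\quad(j\geqslant k).$$

*Then $|I|\lesssim Bd^{-\gamma}\log^2(1/d)$, with a constant depending only on $r,\gamma,M$.*

*Proof.* We shall choose powers of two $\lambda\geqslant\mu\geqslant4M_1$ depending only on $r,\gamma,M$. A *scale* is a power of two $\tau\in[\lambda d,\lambda]$. Call $k$ *$\tau$-regular* if

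$$s(P_i,G_k)\geqslant-\tau/(2M_1)\quad\text{for all }i>k\text{ with }H_i^{\tau/\lambda}=H_k^{\tau/\lambda}.$$

We take $\lambda$ large enough that every index is $\lambda$-regular.

*Claim.* Let $\tau$ be a scale, and let $J$ be a nonempty $\tau$-cluster with no $\tau$-regular member. Then $J$ contains a $\tau'$-cluster of size at least $(\tau'/\tau)^\gamma|J|$, for some power of two $\tau'\leqslant\tau/2$.

To prove the claim, apply the change of variables of Lemma 5.1 to all the data, and write $H_k=(h_k,\cdot)$ for the image of $H_k^{\tau/\lambda}$. Now

$$0<s(P_k,G_k)\leqslant1/\lambda,\qquad-1/\lambda\leqslant s(P_k,H_k)\leqslant0 .$$

Below, $M_2$ is a sufficiently large power of two depending only on $r$.

First suppose that at least half of the $k\in J$ satisfy $|h_k-g_k|\geqslant1/\mu$. For these, choose $G_k'\in[G_k,H_k]$ with $|g_k'-g_k|=1/\mu$. Lemma 5.3 applies with $\eta=1/\lambda$. In the original variables, it yields a $\tau'$-cluster $J'$ with

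$$\tau'=M_2\tau/\lambda,\qquad|J'|\geqslant|J|/(M_2\mu\lambda^{r/2}\log\lambda).\tag{11}$$

Otherwise at least half satisfy $|h_k-g_k|<1/\mu$. For each such $k$, irregularity provides $i>k$ in $I$ with $H_i=H_k$ and $s(P_i,G_k)<-1/(2M_1)$. By (10),

$$\langle\xi_k-\xi_i,g_k-h_k\rangle\geqslant\frac1{2M_1}-\frac1\lambda\geqslant\frac1{4M_1},$$

so $|\xi_k-\xi_i|\geqslant1$. Choose $P_k'\in[P_k,P_i]$ with $|\xi_k'-\xi_k|=1$. Then $s(P_k',H_k)\geqslant-1/\lambda$, and (10) gives

$$s(P_k',G_k)=s(P_k,G_k)+s(P_k',H_k)-s(P_k,H_k)+\langle\xi_k'-\xi_k,g_k-h_k\rangle\geqslant-2/\mu .$$

For $l\leqslant k$, both $s(P_k,G_l)$ and $s(P_k',G_l)$ are at most $1/\lambda$. The interchanged form of Lemma 5.3 therefore applies with $\rho=1$ and $\eta=2/\mu$. It yields

$$\tau'=M_2\tau/\mu,\qquad|J'|\geqslant|J|/(M_2\mu^{r/2}\log\mu).\tag{12}$$

Since $\gamma>r/2$, we can choose $\mu$ so large that (12) implies the claim, and then $\lambda$ so large that (11) does too. This proves the claim.

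Now group the indices by the least scale $\tau$ at which they are regular, and then by the value of $H_k^{\tau/\lambda}$. Each scale has at most $B(\lambda/\tau)^\gamma$ groups. Within a group, $|s(P_j,G_k)|\leqslant\tau/(2M_1)$ for $j\geqslant k$. By Lemma 5.2, the group splits into $O(\log(1/d))$ nonempty $(\tau/2)$-clusters.

Let $J$ be one of them. Its members are regular at no scale below $\tau$, so the claim can be applied repeatedly until we reach a $\tau'$-cluster $J'$ with $\tau'<\lambda d$. This cluster is nonempty, so $\tau'\geqslant d$, and hence $|J'|\geqslant(d/\tau)^\gamma|J|$. On the other hand, Lemmas 5.1 and 3.1 give $|J'|\lesssim(\tau'/d)^{(r+1)/2}\lesssim1$. Thus $|J|\lesssim(\tau/d)^\gamma$.

Each scale therefore accounts for $O(Bd^{-\gamma}\log(1/d))$ indices, and there are $O(\log(1/d))$ scales. □

*Proof of Theorem 5.1(i).* Suppose that $t_k\to b<f^*$, and choose $\gamma'$ with $\gamma^*<\gamma'<\gamma$. There is $a\in(0,b)$ with $N(a,b;\varepsilon)=O(\varepsilon^{-\gamma'})$. Discard the finitely many indices with $t_k<a$, and fix a class.

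Given $\eta\in(0,1]$, take a smallest $Z$ satisfying (9) with $\varepsilon=\eta/4$. For each $k$, some $q\in Z\cap A_{t_k}$ has $\langle v^k,q\rangle\geqslant1-\eta/4$. By Lemma 2.1(ii), $\langle v^j,q\rangle\leqslant1$ for $j\geqslant k$. By (5), $H_k^\eta=G(q)$ has the properties required in Lemma 5.4, with exponent $\gamma'$.

Take any finite set of indices with $s_k\geqslant d$, and increase each $\beta_k$ by $s_k-d$. Lemma 5.4 shows that this set has $O(d^{-\gamma'}\log^2(1/d))$ elements. Summation over powers of two $d$ gives $\sum s_k^\gamma<\infty$. Since $\theta_k=O(s_k)$ in a stalling run, $\sum\theta_k^\gamma<\infty$. □

### 5.3. CONSTRUCTION OF STALLING RUNS

The following two lemmas prove Theorem 5.1(ii).

**LEMMA 5.5.** *If $0<\gamma<\kappa$, then some stalling run has $\sum\theta_k^\gamma=\infty$.*

*Proof.* Choose $\gamma'\in(\gamma,\kappa)$. There is $b\in(0,f^*)$ such that, for every $a\in(0,b)$, the inequality $N(a,b;\varepsilon)\geqslant\varepsilon^{-\gamma'}$ holds for arbitrarily small $\varepsilon$. Put $\bar f=\max_Xf$. We start with $\max_{V_1}f<b$ and preserve this inequality through infinitely many phases.

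Let $V$ be the current set at the start of a phase, let $a=\max_Vf$, and let $\varepsilon>0$ be small. While $t_k<b-\varepsilon\bar f$, take

$$z^k=(1-\varepsilon)x(k)+\varepsilon\hat z^k,$$

where $\hat z^k\in X$ attains the minimum in (2). Since $\phi(x(k);v^k)=0$, convexity gives $\theta_k\geqslant\varepsilon$ and $f(z^k)\leqslant t_k+\varepsilon\bar f<b$. By Theorem 3.1 the phase ends. Let $V'$ be the resulting set.

For $t\in[a,b]$, let $j$ be the first index from the start of the phase with $t_j\geqslant t-\varepsilon\bar f$. Then $V_j\subset V'\cap A_t$. By (1) and Lemma 2.1(ii),

$$(1-\varepsilon\bar f/a)A_t\subset A_{t_j}\subset\operatorname{co}V_j+C .$$

Hence $|V'|\geqslant N(a,b;\varepsilon\bar f/a)$. For a suitable small $\varepsilon$, this is at least $|V|+\varepsilon^{-\gamma}$. Each phase then contributes at least 1 to $\sum\theta_k^\gamma$, while $t_k<b$ throughout by Lemma 2.1(i). □

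**LEMMA 5.6.** *Every problem has a stalling run with $\sum\theta_k^\gamma=\infty$ for all $0<\gamma<r/2$.*

*Proof.* Put $A=A_{b_0}$. We first construct $w_i\in C^\circ$, $y_i\in Y$ and positive numbers $\eta_i\to0$ such that

$$\sigma(w_i|A)=1,\qquad\langle w_i,y_i\rangle\geqslant1+2\eta_i,\qquad\langle w_j,y_i\rangle<1\quad(j>i),\tag{13}$$

and $\sum\eta_i^\gamma=\infty$ for all $0<\gamma<r/2$.

Choose $e$ in the relative interior of $C^\circ$ at which the restriction of $\sigma(\cdot|A)$ to $L$ is differentiable and equals 1. Take $x\in A$ with $\langle e,x\rangle=1$, and a nonzero $h\in L\cap e^\perp$ so short that $\bar z=x+h\in\operatorname{int}Y$. The vector $u=\langle h,\bar z\rangle e-h$ satisfies $\langle u,\bar z\rangle=0$ and $\langle u,x\rangle=|h|^2>0$. For a small $\lambda_0>0$, therefore, the points $e\pm\lambda_0u$ lie in the relative interior of $C^\circ$, and

$$\sigma(e-\lambda_0u|A)<1<\sigma(e+\lambda_0u|A).$$

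Let $E\subset L$ be an $(r-2)$-dimensional subspace orthogonal to $u$ and $\bar z$. For a small $\nu>0$, put $\varepsilon_l=\nu^2/(l\log^2(l+1))$ and $\tau_l=\sum_{i<l}\varepsilon_i$. For each $l\geqslant1$, take a maximal $\sqrt{\varepsilon_l}$-separated subset of $\{\xi\in E:|\xi|\leqslant\nu\}$. To each of its points associate

$$w=(1-\tau_l-\tfrac12|\xi|^2)e+\xi+\lambda u,\qquad y=\big((1-\langle e,\xi\rangle)\bar z+\xi\big)/D,$$

where $D=1-\tau_l+\frac12|\xi|^2-\varepsilon_l/4$. If $\nu$ is small, then $y\in Y$ and $1/2\leqslant D\leqslant2$. Moreover, by continuity, we can choose $|\lambda|\leqslant\lambda_0$ so that $w\in C^\circ$ and $\sigma(w|A)=1$.

For the vector $w'$ associated with $(l',\xi')$, direct calculation gives

$$D(\langle w',y\rangle-1)=\varepsilon_l/4-(\tau_{l'}-\tau_l)-\tfrac12|\xi-\xi'|^2 .$$

List the pairs in order of increasing $l$, with $\eta_i=\varepsilon_l/16$. Then (13) holds. Layer $l$ has $\gtrsim\varepsilon_l^{1-r/2}$ pairs, and $\sum_l\varepsilon_l^{1+\gamma-r/2}=\infty$ for $\gamma<r/2$.

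We now lead the algorithm to use every $y_i$ as a cut. Start with $V_1\subset\operatorname{int}A$. At the start of stage $i$, the set $V_k$ will consist of $y_1,\dots,y_{i-1}$ and points of $\operatorname{int}A$. By (13), $w:=\rho w_i\in Q_k$ for some $\rho>1$. As long as $w\in Q_k$, (1) and Lemma 2.1(ii) give $t_k\leqslant b_0/\rho$.

If $\langle v^k,y_i\rangle\geqslant1+\eta_i$, take $z^k=y_i$ and end the stage. Otherwise take

$$z^k=x(k)+\chi\big(\langle w,y_i\rangle x(k)-y_i\big),$$

where $\chi>0$ is fixed for the stage and so small that $z^k\in\operatorname{int}A$ whenever $x(k)\in A_{b_0/\rho}$. Since $\langle w,x(k)\rangle\leqslant1$, we have $\langle w,z^k\rangle\leqslant1$, so $w\in Q_{k+1}$. Also,

$$d_k=\chi\langle w-v^k,y_i\rangle\geqslant\chi\eta_i .$$

By (4) and Theorem 3.1, this second alternative cannot continue forever. Thus every stage ends with a cut of depth at least $\eta_i$, and $t_k<b_0$ throughout. Inequality (4) completes the proof. □

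**EXAMPLE 5.1.** Every value $\gamma^*\in[r/2,(r+1)/2]$ occurs. Let $n=K=r$, let the $c^i$ be the standard basis, and let $X=[-r,1]^r$. Take a compact set $E\subset[0,1]$ containing 0, of upper box dimension $\Delta\in[0,1]$. Let $f$ be the gauge of

$$A=\operatorname{co}\Big([-\tfrac1{2r},\tfrac1{2r}]^r\cup\{(y,1-\tfrac12|y|^2):y\in E^m\}\Big).$$

Then $f^*=1$ and $A_t=tA$ for $t<1$. Let $n_\varepsilon$ be the number of intervals of a grid of mesh $\sqrt\varepsilon$ that meet $E$.

Keeping only the least and greatest points of $E$ in each interval changes $A$ by $O(\varepsilon)$ in Hausdorff distance. Multiplying the resulting vertices by levels spaced $\varepsilon$ apart gives $N(a,b;O(\varepsilon))=O(n_\varepsilon^m/\varepsilon)$.

Conversely, test (9) with the vector $(y,1)$, where $y\in E^m$. Since $A$ lies below the paraboloid, some $q\in Z$ has $(1-\varepsilon)t\leqslant f(q)\leqslant t$, with the first $m$ coordinates of $q/f(q)$ within $O(\sqrt\varepsilon)$ of $y$. Hence $|Z|$ is at least a constant times $(b-a)n_\varepsilon^m/\varepsilon$. It follows that $\kappa=1+(r-1)\Delta/2$.

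## 6. Conclusion

The cut subproblem of the inner approximation method may be solved with a relative accuracy tending to zero. The condition $\sum\theta_k^{(r+1)/2}=\infty$ always ensures convergence of the lower bounds, and its exponent involves only the rank of the criteria. It cannot be weakened for any cost with a locally Lipschitz gradient. For other problems the critical exponent can fall by at most $1/2$, by an amount determined by the level sets.

Some cases remain open. Theorem 5.1 does not decide the endpoint $\gamma=\gamma^*$, and it concerns series tests rather than the safety of each individual sequence. Theorem 4.1(ii) requires monotonicity. The stalling runs of Section 4 use the freedom to break ties in Step 1, so a particular tie-breaking rule might tolerate weaker cuts on polyhedral problems. The constructions of Sections 3 and 5 work under every such rule.
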